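# Full-Matrix AdaGrad Can Stall for $d$ Steps: A Lower Bound for Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimension $d$, the unified analysis of Xie, Wang, Reddi, Kumar and Li gives full-matrix AdaGrad a guarantee that can be $d$ times weaker than those of its structured relatives. This compares upper bounds, so the factor might disappear under a sharper analysis or a better learning rate. We prove that it does not. For every learning rate and every stabilizer below an inverse-polynomial threshold, we construct an $L$-smooth convex function with a minimizer in the ball of radius $R$. On it, full-matrix AdaGrad with exact gradients has error $\Omega(LR^2/\log^3 d)$ at every point in the span of its first $d$ iterates. On the same function, AdaGrad-Norm, diagonal AdaGrad and one-sided Shampoo have error $O(LR^2/T)$ after $T$ steps. The separation is optimal up to logarithmic factors.

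## 1 Introduction

Full-matrix AdaGrad (Duchi et al., 2011) is often treated as the method that cheaper adaptive optimizers should imitate. Xie et al. (2025a) argued against this view. Their bound for a preconditioner set $\mathcal H$ multiplies a domain size, which grows with $\mathcal H$, by a smoothness or gradient term, which shrinks with $\mathcal H$. For smooth convex problems, the product can be $d$ times larger for full matrices than for one-sided Shampoo.

A larger upper bound does not make an algorithm slower, and here there is a specific reason for doubt. With learning rate $\eta$, full-matrix AdaGrad never moves more than $\eta$ in one step. Along a steady gradient it covers distance $R$ in about $(R/\eta)^2$ steps. One might therefore expect a choice such as $\eta=Rd^{-1/4}$ to reach a small neighborhood of the solution long before step $d$.

We show that this expectation is false. On a fixed smooth convex function, an oscillation at scale $\eta$ can sustain an error at scale $R$ for as long as unused directions remain.

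| Algorithm | Domain | Learning rate | Error of the average of $T\le d$ iterates |
|---|---|---|---|
| AdaGrad-Norm | Euclidean ball | standard | $\le 33/T$ |
| Diagonal AdaGrad | $\ell_\infty$ ball | standard | $\le 33/T$ |
| One-sided Shampoo | operator-norm ball | standard | $\le 33/T$ |
| Full-matrix AdaGrad | Euclidean ball | any prescribed value | $\ge c/\log^3 d$ |

*Table 1: Four methods on one function, from one starting point (Corollary 3.3). The first three rows follow from Xie et al. (2025a). The last row is new.*

### 1.1 Main contributions

- We prove a $d$-step lower bound for full-matrix AdaGrad in deterministic smooth convex optimization (Theorem 3.1). It covers every constant learning rate and every linear combination of the iterates.
- We deduce that no analysis or tuning of the learning rate improves the full-matrix bound of Xie et al. (2025a) by more than $O(\log^3 d)$ in the worst case (Corollary 3.2). Their predicted advantage of structured preconditioners occurs at essentially its full size (Corollary 3.3).
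- We show that tiny gradient perturbations steer the algorithm in unexplored directions (Lemma 4.3). We also show that moving a distance of order $k\eta$ in $k$ steps requires gradient growth of only $e^{O(\sqrt k)}$ (Lemma 4.4). This is what allows a polynomially small stabilizer.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_P^2=x^\top Px$, and $\mathcal B_R=\{x:\|x\|\le R\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Background: A Trade-off Between Upper Bounds

Full-matrix AdaGrad on a convex set $\mathcal X$, with learning rate $\eta>0$ and stabilizer $\epsilon>0$, uses $g_t=\nabla f(x_t)$ and

$$M_t=\epsilon I+\sum_{s\le t}g_sg_s^\top,\qquad P_t=M_t^{1/2},\qquad x_{t+1}=\arg\min_{x\in\mathcal X}\big\|x-(x_t-\eta P_t^{-1}g_t)\big\|_{P_t}.\tag{1}$$

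It is the instance of AdaReg (Gupta et al., 2017) in which $\mathcal H$ contains all positive semidefinite matrices.

Xie et al. (2025a) call $\mathcal H$ *well-structured* if it is the positive semidefinite part of a unital matrix algebra, and they associate a norm $\|\cdot\|_{\mathcal H}$ with it. This norm is $\|x\|/\sqrt d$ for AdaGrad-Norm, $\|x\|_\infty$ for diagonal AdaGrad, $\|X\|/\sqrt{d_R}$ for one-sided Shampoo on $d_L\times d_R$ matrices, and $\|x\|$ for (1). Put $\|\mathcal X\|_{\mathcal H}=\sup_{x\in\mathcal X}\|x\|_{\mathcal H}$.

**Theorem 2.1** (Xie et al., 2025a, Section 3.2, noiseless case). *Let $f$ be convex and $L$-smooth, with a global minimizer $x^*\in\mathcal X$. AdaReg with a well-structured $\mathcal H$ and $\eta=\sqrt2\|\mathcal X\|_{\mathcal H}$ satisfies*

$$\mathrm{Reg}_T:=\sum_{t\le T}\big(f(x_t)-f(x^*)\big)\le16\,dL\|\mathcal X\|_{\mathcal H}^2+4\sqrt2\,d\sqrt\epsilon\,\|\mathcal X\|_{\mathcal H}.$$

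Here we have bounded their $\mathcal H$-smoothness by $\operatorname{Tr}(LI)=dL$. They state the result for the average iterate. Their proof bounds $\mathrm{Reg}_T$ and uses smoothness only through the quadratic upper bound on $f$.

On $\mathcal B_R$, the leading term is $16LR^2$ for AdaGrad-Norm and $16dLR^2$ for full-matrix AdaGrad. This raises two questions.

**Question 1.** Does full-matrix AdaGrad actually lose the factor $d$ on a fixed convex function?

**Question 2.** If so, does another learning rate avoid the loss?

## 3 A Lower Bound for Every Learning Rate

### 3.1 Main result

Up to logarithms, the answers are yes and no, respectively.

**Theorem 3.1.** *There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, let $L,R,\eta>0$, and let $0<\epsilon\le d^{-C}L^2R^2$. There exist an $L$-smooth convex $f:\mathbb R^d\to\mathbb R$, a global minimizer $x^*$ with $\|x^*\|=R$, and $x_1\in\mathcal B_R$ such that:*

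*(a) the iterates $x_1,\dots,x_d$ of (1) on $\mathcal B_R$ are orthogonal to $x^*$;*

*(b) every $x$ orthogonal to $x^*$ satisfies*
$$f(x)-f(x^*)\ge \frac{c\,LR^2}{\log^3d}.$$

*If $\eta\ge R$, the factor $\log^3 d$ can be omitted.*

The last sentence covers the learning rate of Theorem 2.1. Combining the two theorems with the trivial bound $\mathrm{Reg}_T\le2TLR^2$ gives the worst case under optimal tuning.

**Corollary 3.2.** *For $d,\epsilon$ as above and every $T\ge1$, full-matrix AdaGrad on $\mathcal B_R$ satisfies*

$$\frac{c\min(T,d)}{\log^3d}\le\inf_{\eta>0}\ \sup_{f,\,x_1}\ \frac{\mathrm{Reg}_T}{LR^2}\le17\min(T,d).$$

*The supremum is over $x_1\in\mathcal B_R$ and $L$-smooth convex $f$ with a global minimizer in $\mathcal B_R$.*

### 3.2 Comparison with structured preconditioners

As in Section 4.3 of Xie et al. (2025a), give each method the domain $\{x:\|x\|_{\mathcal H}\le\|x^*\|_{\mathcal H}\}$.

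**Corollary 3.3.** *Let $d=n^2\ge d_0$ and $0<\epsilon\le d^{-C-1}$. For every full-matrix learning rate $\eta$, there are a smooth convex function on $\mathbb R^{n\times n}$ and a common starting point for which Table 1 holds. The three structured methods use the learning rates of Theorem 2.1.*

*Proof.* Apply Theorem 3.1 with $R=\sqrt n$ and $L=1/n$. Let $H$ be the Hartley matrix, with entries $n^{-1/2}(\cos+\sin)(2\pi jk/n)$, and let $H'$ be its cyclic column shift. Both are orthogonal matrices with entries of modulus at most $\sqrt{2/n}$, and $\operatorname{Tr}(H^\top H')=0$.

Iteration (1) on a ball commutes with orthogonal transformations of $\mathbb R^d$. Since $x_1\perp x^*$, we may therefore assume $x^*=H$ and $x_1=aH'$ with $0\le a\le1$. For each structured method, $\|x_1\|_{\mathcal H}^2\le\|x^*\|_{\mathcal H}^2\le2/n$. As $dL=n$, Theorem 2.1 gives $\mathrm{Reg}_T\le33$. ∎

At accuracy of order $1/\log^3d$, the structured methods thus need $O(\log^3d)$ iterates. Full-matrix AdaGrad needs more than $d$, and with its standard learning rate $O(d\log^3d)$ suffice.

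**Remark 3.4.** The lower bound also limits one-sided Shampoo. Let $F(X)$ be $f$ applied to the first column of $X\in\mathbb R^{d_L\times d_R}$, and start with the other columns zero. Then $F$ is $L$-smooth in operator norm. On the operator-norm ball, one-sided Shampoo reduces to (1) with parameters $\eta\sqrt{d_R}$ and $d_R\epsilon$, so it can stall for $d_L$ steps. Its left-smoothness assumption therefore cannot be replaced by operator-norm smoothness without losing a factor $d_L/\log^3d_L$.

### 3.3 Role of the assumptions

The function in Theorem 3.1 depends on $(\eta,\epsilon)$, as is usual for worst-case bounds. It is not quadratic.

Some upper bound on $\epsilon$ is necessary, because a large stabilizer makes (1) behave like gradient descent. Indeed, $\operatorname{Tr}(P_T-P_0)\le\sum_t\|g_t\|^2/(2\sqrt\epsilon)$ and $\sum_t\|g_t\|^2\le2L\,\mathrm{Reg}_T$. For $\eta=R$, the standard mirror descent inequality then gives

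$$\mathrm{Reg}_T\le2R\sqrt\epsilon+\frac{3LR}{\sqrt\epsilon}\mathrm{Reg}_T.$$

Hence $\sqrt\epsilon=6LR$ yields $\mathrm{Reg}_T\le24LR^2$. This choice requires knowing $L$. Theorem 3.1 concerns the adaptive regime, in which $\epsilon$ is negligible.

## 4 Construction of the Hard Instances

We first design a sequence of gradients and then fit a convex function to the resulting run. The three tools below are proved in Appendix A.

### 4.1 From a run to a convex function

**Definition 4.1.** An *$(L,V)$-certificate* consists of a run $(x_t,g_t)_{t\le d}$ of (1) on $\mathcal B_R$, with freely chosen $g_t$, and affine functions $\ell_t$ with gradients $g_t$. All $x_t$ and $g_t$ must be orthogonal to a common unit vector $v$. For all $s,t\le d$, we require

$$\ell_t(x_t)-\ell_s(x_t)\ge\frac{\|g_t-g_s\|^2}{2L},\tag{2}$$

$$\ell_t(x_t)-\ell_s(0)\ge V,\qquad \|g_t\|^2\le LV/2.\tag{3}$$

Condition (2) is the smooth convex interpolation condition of Taylor et al. (2017).

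**Lemma 4.2.** *Given an $(L,V)$-certificate, there is an $L$-smooth convex $f$ with $\nabla f(x_t)=g_t$ for all $t\le d$. It is minimized at $x^*=-Rv$ and satisfies $f-f(x^*)\ge V/4$ on $v^\perp$.*

### 4.2 Steering by small gradients

Fix *base gradients* $b_1,\dots,b_d$ and put

$$B_t=[b_1\cdots b_t],\qquad \Sigma_t=B_tB_t^\top,\qquad u_t=(\Sigma_t^\dagger)^{1/2}b_t,\qquad\kappa_t=\sqrt{1-\|u_t\|^2}.$$

Let $\Pi_t$ project onto the orthogonal complement of $b_1,\dots,b_t$. A sequence of *controls* $y_t$ must satisfy $\Pi_ty_t=y_t$, with $y_t=0$ whenever $\kappa_t=0$. Define

$$w_t=\kappa_t\Big(I+\sum_{s\le t}\Pi_ty_sy_s^\top\Pi_t\Big)^{-1/2}y_t.\tag{4}$$

The next lemma says that a second copy of AdaGrad, driven by the controls, can run in the unexplored directions.

**Lemma 4.3 (Steering).** *Suppose all nonzero singular values of all $B_t$ are at least $s_0$, and let $Y^2=\sum_t\|y_t\|^2$. For $0<\epsilon\le s_0^2$, there are $g_t\in b_t+\operatorname{span}(y_1,\dots,y_d)$ such that*

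$$\|g_t-b_t\|\le Y\sqrt\epsilon,\qquad\|P_t^{-1}g_t-u_t-w_t\|\le C(1+Y)^2(\epsilon/s_0^2)^{1/4}.$$

*Moreover, $g_s=g_t$ whenever $s<t$, $b_s=b_t$ and $y_s=\dots=y_t=0$.*

To apply this with polynomially small $\epsilon$, we need polynomially bounded controls.

**Lemma 4.4 (Transport).** *Let $k\ge16m$, let $\kappa_1,\dots,\kappa_k\in[1/2,1]$, and let $x\in\mathbb R^m$ satisfy $\|x\|\le k/16$. There are $y_1,\dots,y_k\in\mathbb R^m$ with $\|y_j\|\le2^me^{3k/m}$ and*

$$\sum_{j\le k}\kappa_j\Big(I+\sum_{i\le j}y_iy_i^\top\Big)^{-1/2}y_j=x.$$

### 4.3 Proof of the main result

The main work is the case of small learning rates. Below, $R_0$ is a large absolute constant, $d\ge d_0$, and $0<\epsilon\le d^{-C}$.

**Proposition 4.5.** *For $\eta=1$ and $R_0\le R\le2d$, there is a certificate with $L=2000$ and $V\ge cR^2/\log^3R$. Its run never activates the projection.*

The proof is in Appendix B. Each base gradient has a large part that slowly rotates into new directions. Just before a direction enters this part, the controls displace the iterate along it by exactly the distance that later steps will undo. This keeps the iterate bounded while its error persists. The displacement alone would slightly violate (2), so we add a fast oscillation that supplies the missing slack.

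**Proposition 4.6.** *For $R=1$ and $1/R_0\le\eta\le d$, there is a certificate in which $L$ and $V$ are absolute constants.*

The proof is in Appendix C.

*Proof of Theorem 3.1.* The two remaining ranges are immediate. Take $R=1$, a unit vector $z$, and $\ell_t=\langle g_t,\cdot\rangle$.

- If $\eta\le1/(2d)$, use $x_1=z$ and $g_t=z$. Then $\langle z,x_t\rangle\ge1/2$, which gives a $(4,1/2)$-certificate.
- If $\eta\ge d$, use $x_t=g_t=(-1)^{t-1}z$. Every unprojected step has length at least $2$, so this is a run. It gives a $(2,1)$-certificate.

The four ranges cover every ratio $R/\eta$. Apply Lemma 4.2 in the appropriate range, and denote the resulting function and parameters by $f_0,L',R',\eta',\epsilon'$. The function

$$f(x)=\frac{LR^2}{L'R'^2}\,f_0(R'x/R)$$

is $L$-smooth. It produces the rescaled run when $\eta=R\eta'/R'$ and $\epsilon=\epsilon'(LR)^2/(L'R')^2$. Since $L'R'=O(d)$, increasing $C$ ensures that $\epsilon'$ is small enough. Finally, $V/(L'R'^2)\ge c/\log^3d$, and the logarithm arises only in Proposition 4.5. ∎

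## 5 Related Work

**Upper bounds for structured preconditioners.** One-sided Shampoo was also proposed by An et al. (2025). Later work adds acceleration and nonconvex guarantees (Kovalev, 2025; Xie et al., 2025b) and removes the projection (Jiang et al., 2026; Kovalev, 2026). Xie et al. (2025b) show that $\mathcal H$-smoothness exceeds ordinary smoothness by at most a factor $d$. Theorem 3.1 shows that the algorithm can pay nearly this entire factor. Cutkosky (2020) improves the regret analysis of full-matrix AdaGrad by changing its learning rate, which is one reason to seek a lower bound covering all learning rates.

**Lower bounds for adaptive methods.** Levy and Duchi (2019) determine geometries in which diagonal preconditioning is minimax optimal. Lower bounds specific to scalar or coordinate-wise AdaGrad are known for nonconvex problems (Jiang et al., 2024; Crawshaw and Liu, 2025), stochastic convex problems (Ou and Wang, 2026), and composite objectives (Bojovic et al., 2026). We know of no earlier result showing that full-matrix AdaGrad loses a power of the dimension, at every learning rate, on deterministic smooth convex problems.

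**Techniques.** Using interpolation to turn a prescribed trajectory into a counterexample follows Goujaud et al. (2023). Hiding a minimizer in an unexplored direction goes back to Nemirovski and Yudin (1983). Recursion (6) below is the scalar Kalman filter recursion, and the matrices in Lemma 4.4 lie on a geodesic of the positive definite cone (Bhatia, 2007).

## 6 Conclusion and Future Works

The dimension factor in the full-matrix guarantee of Xie et al. (2025a) reflects the behavior of the algorithm. It appears without noise and survives tuning of the learning rate. We have not determined whether the factor $\log^3d$ is necessary. Learning-rate schedules, intermediate stabilizers, and a single function that is hard for all learning rates simultaneously also remain open.

## A Proof for the Three Tools

We repeatedly use the Sherman–Morrison formula and the identity

$$a^{-1/2}=\frac2\pi\int_0^\infty\frac{d\mu}{a+\mu^2}\qquad(a>0).\tag{5}$$

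### A.1 Proof of Lemma 4.2

Add a common constant to the $\ell_t$ so that $\max_s\ell_s(0)=0$. Then $\ell_t(x_t)\ge V$. With $G=\max_t\|g_t\|$, condition (3) gives $V\le GR$.

Introduce two further affine functions,

$$\ell_*(x)=V/4,\qquad\ell_\circ(x)=\tfrac V2\big(1+\langle v,x\rangle/R\big),$$

with gradients $g_*=0$ and $g_\circ$, where $\|g_\circ\|\le G/2$. At $x_t$, the function $\ell_t$ exceeds both by at least $V/2\ge G^2/L$. At $x_*=-Rv$, the function $\ell_*$ exceeds all others by at least $V/4\ge G^2/(2L)$. Thus (2) holds for $t\in\{1,\dots,d,*\}$ and all indices $s$, including $*$ and $\circ$.

The Moreau envelope

$$f(x)=\min_y\Big\{\max_s\Big(\ell_s(y)+\frac{\|g_s\|^2}{2L}\Big)+\frac L2\|x-y\|^2\Big\}$$

is convex and $L$-smooth. Keeping one term of the maximum shows $f\ge\ell_s$ for every $s$. Taking $y=x_t-g_t/L$ and using (2) shows $f(x_t)\le\ell_t(x_t)$. Hence $\ell_t$ is tangent to $f$ at $x_t$.

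In particular, $x_*$ is a minimizer with value $V/4$. On $v^\perp$ we have $f\ge\ell_\circ=V/2$. ∎

### A.2 Proof of Lemma 4.3

**The perturbation.** Let $\delta_t$ be the standard basis vectors indexed by time, and let $Z_t$ project onto $\ker B_t$. Then $\|Z_t\delta_t\|^2=1-b_t^\top\Sigma_t^\dagger b_t=\kappa_t^2$.

When $\kappa_t>0$, put $\varphi_t=Z_t\delta_t/\kappa_t$, padded with zeros. This unit vector is supported on times at most $t$, has $t$-th entry $\kappa_t$, and is orthogonal to $\ker B_{t-1}$. Thus the $\varphi_s$ with $s\le t$ form an orthonormal basis of $\ker B_t$.

Set $D=\sum_ty_t\varphi_t^\top$ and $g_t=b_t+\sqrt\epsilon D\delta_t$. Since $\|D\|\le Y$, the first estimate holds. If $b_s=b_t$ with $s<t$, then $\delta_s-\delta_t$ is orthogonal to $\varphi_r$ for $r<s$ and for $r>t$. This proves the last assertion.

**The limiting step.** Fix $t$, let $D_t$ be the first $t$ columns of $D$, and put $\psi(A)=(I+AA^\top)^{-1/2}A$. Then $P_t^{-1}g_t=\psi(A)\delta_t$ for $A=B_t/\sqrt\epsilon+D_t$. We compare $A$ with

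$$A_0=B_t/\sqrt\epsilon+\Pi_tD_tZ_t,\qquad\text{where}\quad\Pi_tD_tZ_t=\sum_{s\le t}\Pi_ty_s\varphi_s^\top.$$

The two summands of $A_0$ have orthogonal ranges and orthogonal row spaces. Therefore $\psi(A_0)\delta_t=\psi(B_t/\sqrt\epsilon)\delta_t+w_t$. With $\theta=s_0/\sqrt\epsilon\ge1$, the first term is within $\theta^{-2}$ of $u_t$.

**The error.** Write $\widetilde A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ and $\omega=\sqrt{1+\mu^2}$. By (5),

$$\widetilde{\psi(A)}=\frac2\pi\int_0^\infty\operatorname{Re}\mathcal R\,d\mu,\qquad\mathcal R=(\widetilde A+i\omega I)^{-1}.$$

Define $\mathcal R_0$ likewise from $A_0$. Let $E=\widetilde A-\widetilde A_0$, and let $Q$ project onto the range of $\widetilde B_t$. Then $\|E\|\le2Y$ and $(I-Q)E(I-Q)=0$.

Both resolvents have norm at most $1/\omega$. Moreover, $\mathcal R_0$ commutes with $Q$, and $\|\mathcal R_0Q\|\le(\theta\omega)^{-1/2}$. The identity $\mathcal R-\mathcal R_0=-\mathcal R_0E\mathcal R_0(I-E\mathcal R)$ now gives

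$$\|\mathcal R-\mathcal R_0\|\le4Y(1+2Y)\,\theta^{-1/2}\omega^{-3/2}.$$

Integrating over $\mu$ completes the proof. ∎

### A.3 Proof of Lemma 4.4

Choose an orthonormal basis in which all coordinates of $x$ are equal. For $j\le m$, let $y_j$ be $\sqrt{4^j-1}$ times the $j$-th basis vector. After these steps the accumulated matrix is $Q_0^2$, where $Q_0=\operatorname{diag}(2,4,\dots,2^m)$.

The remaining displacement $x'$ satisfies $\|x'\|_\infty\le k/(16\sqrt m)+1$. Put $u=x'/\sum_{j>m}\kappa_j$. The denominator is at least $k/4$, so $\|u\|_\infty\le1/(2\sqrt m)$ and $\|u\|\le1/2$. We will make every remaining step equal to $\kappa_ju$.

Let $A=I-uu^\top$ and $Q_1=A^{-1/2}(A^{1/2}Q_0^2A^{1/2})^{1/2}A^{-1/2}$, so that $Q_1AQ_1=Q_0^2$. Define

$$W=Q_0^{-1/2}Q_1Q_0^{-1/2},\qquad Q_j=Q_0^{1/2}W^jQ_0^{1/2}.$$

The matrix $Q_j^{-1}Q_{j-1}$ does not depend on $j$. Multiplying it by its transpose gives $Q_j^{-1}Q_{j-1}^2Q_j^{-1}=A$, that is,

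$$Q_j^2=Q_{j-1}^2+(Q_ju)(Q_ju)^\top.$$

Thus $y_{m+j}=Q_ju$ produces the required steps. It remains to show $\|W\|\le1+3/m$.

Put $y=Q_1u$ and $a=Q_0^{-1}y$. Then $1+\|a\|^2=(1-\|u\|^2)^{-1}\le4/3$. By (5),

$$u=\frac2\pi\int_0^\infty\frac{(Q_0^2+\mu^2I)^{-1}y}{1+y^\top(Q_0^2+\mu^2I)^{-1}y}\,d\mu.$$

The denominator is at most $4/3$, so $|a_i|\le\frac43|u_i|\le2/(3\sqrt m)$.

Operator concavity of the square root gives $Q_1-Q_0\preceq\big[y_iy_j/(2^i+2^j)\big]_{ij}$, where $y_i$ are the coordinates of $y$. Hence

$$W-I\preceq\Big[a_ia_j\frac{2^{(i+j)/2}}{2^i+2^j}\Big]_{ij}.$$

The absolute row sums on the right are at most $\frac4{9m}\sum_{l\in\mathbb Z}2^{-|l|/2}\le3/m$. ∎

## B Proof for Small Learning Rates

We prove Proposition 4.5. Here and in Appendix C, a quantity is *negligible* if it is at most $d^{O(1)}\epsilon^{1/4}$. Increasing the exponent in $\epsilon\le d^{-C}$ makes it smaller than any prescribed inverse power of $d$.

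Fix a large integer constant $K\ge16$, and then a large $R_0$. Terms $o(1)$ tend to zero as $R\to\infty$, uniformly in time and dimension. Set

$$m=\lceil\log R\rceil,\quad N=4Km^2,\quad\tau=\Big\lfloor\frac{R^2}{KN}\Big\rfloor,\quad\sigma=\tau^{-1/2},\quad\rho=\sqrt{1-\sigma^2},\quad\Gamma=\frac{\sqrt\tau}{1000N}.$$

### B.1 The base gradients

Take unit vectors $e_0,z_1,z_2,\dots$ and $m$-dimensional subspaces $E_1,E_2,\dots$, all mutually orthogonal. Choose unit vectors $e_n\in E_n$, and write $x[i]=\langle x,e_i\rangle$. Define

$$\gamma_0=e_0,\qquad\gamma_n=\rho\gamma_{n-1}+\sigma e_n.$$

Then $\langle\gamma_n,\gamma_{n'}\rangle=\rho^{|n-n'|}$.

*Block $n$* consists of the times $nN+1,\dots,(n+1)N$.

- In block $0$, set $b_t=\Gamma_+e_0$ for $t<N$ and $b_N=\Gamma_-e_0$. Here $\Gamma_-=\Gamma-R^{-2}$ and $(N-1)\Gamma_+^2+\Gamma_-^2=N\Gamma^2$, so $0<\Gamma_+-\Gamma\le R^{-2}$.
- Divide the later blocks into *rounds* of four steps, numbered consecutively. At step $j$ of round $p$, in block $n$, set
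$$b_t=\Gamma\gamma_n+\zeta_jz_p,\qquad(\zeta_1,\zeta_2,\zeta_3,\zeta_4)=(2,-2,1,-1).$$

We define $b_t$ and $u_t$ for all $t\ge1$ in a Hilbert space. The first $d$ steps, including their controls, use at most $d/4+m(d/N+1)+2<d$ dimensions. They therefore fit in a hyperplane of $\mathbb R^d$.

### B.2 Calculation of the steps

For $\nu>0$, let $S_n=\sigma^2\nu^2I+\sum_{l<n}\gamma_l\gamma_l^\top$ and $q_n=\gamma_n^\top S_n^{-1}\gamma_n$. Sherman–Morrison gives

$$S_{n+1}^{-1}\gamma_{n+1}=\frac{\rho}{1+q_n}S_n^{-1}\gamma_n+\frac\tau{\nu^2}\sigma e_{n+1}.$$

Consequently,

$$q_0=\frac\tau{\nu^2},\qquad q_{n+1}=\frac{\rho^2q_n}{1+q_n}+\frac1{\nu^2},\qquad(S_n^{-1}\gamma_n)[i]=\frac\tau{\nu^2}\gamma_n[i]\prod_{l=i}^{n-1}\frac1{1+q_l}.\tag{6}$$

The map $q_n\mapsto q_{n+1}$ is increasing and $q_1\le q_0$. So $q_n$ decreases to a fixed point $q$, which satisfies $q(q+\sigma^2)=(1+q)/\nu^2$. In particular, $q+\sigma^2/2\ge1/\nu$. Using $1/\rho\ge1+\sigma^2/2$, we obtain

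$$\frac1{\nu^2}\le q_n\le\frac\tau{\nu^2},\qquad\frac\rho{1+q_n}\le\frac1{1+1/\chi},\qquad\chi:=\min(\nu,2\tau).\tag{7}$$

**Lemma B.1.** *Let $t=nN+k$, with $n\ge1$ and $1\le k\le N$, lie in round $p$. Then $u_t\in\operatorname{span}(e_0,\dots,e_n,z_p)$, and for $i\le n$,*

$$u_t[i]=\frac2\pi\sqrt{\frac\tau N}\,\gamma_n[i]\int_0^\infty\omega_t(\nu)\prod_{l=i}^{n-1}\frac1{1+q_l}\,\frac{d\nu}{\nu^2}.\tag{8}$$

*Here $\omega_t$ is independent of $i$ and $0<\omega_t\le(1+kq_n/N)^{-1}$, with equality for even $t$. The four values of $\langle u_t,z_p\rangle$ in the round are, up to $o(1)$,*

$$1,\quad-1/\sqrt2,\quad1/3,\quad-1/\sqrt{10}.$$

*Proof.* Use $u_t=\frac2\pi\int_0^\infty(\Sigma_t+\mu^2I)^{-1}b_t\,d\mu$ and substitute $\mu=\Gamma\sigma\sqrt N\,\nu$.

At even times, the cross terms between the $e_i$ and the $z_p$ cancel. On the span of the $e_i$,

$$\Sigma_t+\mu^2I=N\Gamma^2\big(S_n+(k/N)\gamma_n\gamma_n^\top\big),$$

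while on the span of the $z_p$ the matrix is diagonal. Together with (6), this proves every claim for even $t$.

For odd $t$, apply Sherman–Morrison to the preceding even time:

$$(\Sigma_t+\mu^2I)^{-1}b_t=\frac{(\Sigma_{t-1}+\mu^2I)^{-1}b_t}{1+\alpha+\zeta^2/(\beta+\mu^2)},\qquad\alpha=\frac{q_n/N}{1+(k-1)q_n/N}.$$

Here $(\beta,\zeta)$ is $(0,2)$ or $(8,1)$. This gives the support claim, (8), and the bound on $\omega_t$. It also gives

$$\langle u_t,z_p\rangle=\frac2\pi\int_0^\infty\frac{\zeta\,d\mu}{(1+\alpha)(\beta+\mu^2)+\zeta^2}.$$

Since $q_n\le1+\nu^{-2}$ for $n\ge1$ and $\mu\le\nu$, we have $0\le\alpha\le(1+\mu^{-2})/N$. By dominated convergence, the last expression is $\zeta/\sqrt{\beta+\zeta^2}+o(1)$. ∎

### B.3 The slow part of the iterate

For $t$ in block $n\ge0$, define the remaining displacement in the coordinates already introduced:

$$\xi_t=\sum_{i\le n}\Big(\sum_{s\ge t}u_s[i]\Big)e_i.$$

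For $n\ge1$, let $h_n=\xi_{nN+1}[n]$ be the total displacement of coordinate $n$.

**Lemma B.2.** *With constants independent of $K$, for $t$ in block $n$:*

*(a) $\|\xi_t\|\le C\sqrt{N\tau}$, and $0\le h_i\le C\sqrt N\log\tau$ for all $i\ge1$;*

*(b) $\langle\gamma_n,\xi_t\rangle\ge c\sqrt{N\tau}$;*

*(c) $\langle\gamma_{n'},\xi_t\rangle\le\rho^{|n-n'|}\langle\gamma_n,\xi_t\rangle$ for every $n'\ge0$.*

*Proof.* All $u_s[i]$ are nonnegative.

**Proof for (a).** By (7), the sum of $\omega_s$ over any block $l\ge1$ is at most

$$N\frac{\log(1+q_l)}{q_l}\le N\nu^2\log(1+\nu^{-2}).$$

For $1\le i\le l$ we have $\gamma_l[i]=\sigma\rho^{l-i}$. Summing (8) over the blocks $l\ge n$ and using (7) gives, for $1\le i\le n$,

$$\xi_t[i]\le\sqrt N\int_0^\infty(1+\chi)(1+1/\chi)^{-(n-i)}\log(1+\nu^{-2})\,d\nu.$$

Taking $i=n$ proves the bound on $h_n$. Minkowski's inequality gives

$$\Big(\sum_{i\ge1}\xi_t[i]^2\Big)^{1/2}\le\sqrt N\int_0^\infty(1+\chi)^{3/2}\log(1+\nu^{-2})\,d\nu\le C\sqrt{N\tau}.$$

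For coordinate $0$, the matrix determinant lemma gives

$$\prod_{j<l}(1+q_j)=\det\Big(I+\frac\tau{\nu^2}\sum_{j<l}\gamma_j\gamma_j^\top\Big)\ge1+\frac{l\tau}{\nu^2}.$$

Hence (8) yields $u_s[0]\le\rho^l/\sqrt{Nl}$ in block $l\ge1$. Block $0$ contributes at most $2\sqrt N$ in total. Summing gives $\xi_t[0]\le C\sqrt{N\tau}$.

**Proof for (b).** Take an even time $s$ in one of the blocks $n+1,\dots,n+\tau$, and an index $i\ge0$ with $n-\tau<i\le n$. For $\nu\ge\tau$, all $q_l$ are at most $1/\tau$. In that range, $\omega_s\ge1/2$ and the product in (8) is at least $e^{-2}$. As $\rho^\tau\ge1/2$, we get

$$u_s[i]\ge c\,\gamma_n[i]/\sqrt{N\tau}.$$

There are $N\tau/2$ such times. The sum of $\gamma_n[i]^2$ over these indices is at least $1-\rho^{2\tau}\ge1/2$. This proves (b).

**Proof for (c).** Equality holds for $n'\ge n$. For $n'<n$, formula (8) shows that $\xi_t[i]/\gamma_n[i]$ is nondecreasing in $i\le n$. The weights $\gamma_n[i]^2$ sum to $1$, and those with $i\le n'$ sum to $\rho^{2(n-n')}$. Therefore

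$$\langle\gamma_{n'},\xi_t\rangle=\rho^{n'-n}\sum_{i\le n'}\gamma_n[i]^2\frac{\xi_t[i]}{\gamma_n[i]}\le\rho^{n-n'}\langle\gamma_n,\xi_t\rangle.\qquad∎$$

For large $K$, part (a) gives $\|\xi_t\|\le R/4$ and $h_n\le N/64$.

### B.4 The controls and the run

For $t$ in round $p$, put $a_t=\sum_{s\ge t}\langle u_s,z_p\rangle$. By Lemma B.1, its four values, rounded to three decimals, are

$$0.310,\quad-0.690,\quad0.017,\quad-0.316.\tag{9}$$

The base gradients of a round satisfy linear relations with coefficients $(3,1,-4)$ and $(1,1,-1,-1)$. Since $\kappa_t=\|Z_t\delta_t\|$, we have $\kappa_t\ge1/2$ at its third and fourth steps. Also $\kappa_N\ge1/2$.

We use controls only at these times. At each of them, the base gradients span exactly the $e_i$ and $z_p$ introduced so far. Thus controls in different spaces $E_n$ and $\mathbb Rz_p$ do not interact in (4).

- At the time $t$ immediately before round $p$, choose $y_t\in\mathbb Rz_p$ so that $w_t=-a_{t+1}z_p$. Since $a_{t+1}/\kappa_t<1/\sqrt2$, this is possible with $\|y_t\|\le1$.
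- At the $N/4$ third steps in block $n\ge1$, apply Lemma 4.4 in $E_{n+1}$ so that the corresponding $w_t$ sum to $-h_{n+1}e_{n+1}$. These controls have norm at most $2^me^{3Km}=d^{O(1)}$.

Start from $\hat x_1=\xi_1+h_1e_1$ and set $\hat x_{t+1}=\hat x_t-u_t-w_t$. By induction, for $t$ in block $n$ and round $p$,

$$\hat x_t=\xi_t+a_tz_p+r_t,\qquad r_t\in E_{n+1},\quad\|r_t\|\le N.\tag{10}$$

The middle term is absent in block $0$. At the last step of each block, $r_t=h_{n+1}e_{n+1}$, which becomes the new coordinate of $\xi_{t+1}$. In particular, $\|\hat x_t\|\le R/2$.

To apply Lemma 4.3, we check that $s_0\ge d^{-O(1)}$. This is clear in block $0$. At later even times it follows from the block diagonal form of $\Sigma_t$: the identity $\sigma e_i=\gamma_i-\rho\gamma_{i-1}$ shows that $\sum_{l\le n}\gamma_l\gamma_l^\top\succeq(\sigma^2/4)I$ on its range. At an odd time, $b_t$ either lies in the previous span or has distance at least $2$ from it. In both cases, every unit vector in the range of $B_t$ has a preimage of norm $d^{O(1)}$.

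Take the gradients from Lemma 4.3 and start (1) at $x_1=\hat x_1$. By induction, the projection is inactive, and $\|x_t-\hat x_t\|$ and $\|g_t-b_t\|$ are negligible for $t\le d$. Moreover, $g_1=\dots=g_{N-1}$.

### B.5 Verification of the certificate

At step $j$ of round $p$, in block $n\ge1$, define

$$\hat\ell_t(x)=\Gamma\langle\gamma_n,x\rangle+\big(\zeta_j\langle z_p,x\rangle-c_j\big),\qquad(c_1,c_2,c_3,c_4)=(\tfrac15,\tfrac12,0,0).$$

In block $0$, use the amplitude $\Gamma_\pm$ of $b_t$ and define

$$\hat\ell_t(x)=\Gamma x[0]+0.008+(\Gamma_\pm-\Gamma)(x[0]-\bar a),\qquad\bar a=\tfrac12\big(\hat x_{N-1}[0]+\hat x_N[0]\big).$$

Its last term is $o(1)$ on $\mathcal B_R$. Call the second term of each $\hat\ell_t$ its *fast term*. By (9), the fast terms within a round take the following rounded values.

| Evaluated at | Term 1 | Term 2 | Term 3 | Term 4 |
|---|---|---|---|---|
| step 1 | **0.420** | −1.120 | 0.310 | −0.310 |
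| step 2 | −1.580 | **0.880** | −0.690 | 0.690 |
| step 3 | −0.166 | −0.534 | **0.017** | −0.017 |
| step 4 | −0.832 | 0.132 | −0.316 | **0.316** |

At iterates outside that round, these four terms are at most $0$. The fast term of block $0$ is always $0.008$.

**Pairs $s\ne t$ not both in block $0$.** Let $t$ and $s$ lie in blocks $n$ and $n'$. At $\hat x_t$, the fast term of $t$ exceeds that of $s$ by at least $0.008$. The component $r_t$ in (10) changes the comparison by at most $\Gamma\sigma N=0.001$. Lemma B.2(b) gives $\langle\gamma_n,\xi_t\rangle\ge\Gamma$, so part (c) yields

$$\hat\ell_t(\hat x_t)-\hat\ell_s(\hat x_t)\ge\Gamma^2(1-\rho^{|n-n'|})+0.006.$$

On the other hand,

$$\|b_t-b_s\|^2\le2\Gamma^2(1-\rho^{|n-n'|})+17.$$

For $L=2000$, the data $(\hat x_t,b_t,\hat\ell_t)$ therefore satisfy (2) with slack at least $0.001$.

**Pairs in block $0$.** If exactly one of $s,t$ equals $N$, then

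$$\hat\ell_t(\hat x_t)-\hat\ell_s(\hat x_t)\ge\frac{\Gamma_+-\Gamma_-}{2\sqrt N}\ge\frac{R^{-2}}{2\sqrt N},\qquad\|b_t-b_s\|\le2R^{-2}.$$

So (2) holds with slack at least $R^{-3}$. If $s,t<N$, the two affine functions coincide.

Now put $\ell_t=\hat\ell_t+\langle g_t-b_t,\cdot\rangle$. The coinciding functions still coincide, and all other comparisons change negligibly. Hence (2) holds for the actual run.

Finally, $\ell_s(0)\le1$, while Lemma B.2(b) gives $\ell_t(x_t)\ge c\Gamma\sqrt{N\tau}$. We can therefore take

$$V=\Theta(\Gamma\sqrt{N\tau})=\Theta(R^2/\log^3R).$$

Since $\|g_t\|^2\le2\Gamma^2=o(V)$, condition (3) holds too. This proves Proposition 4.5. ∎

## C Proof for Large Learning Rates

We prove Proposition 4.6, so $R=1$ and $1/R_0\le\eta\le d$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

### C.1 A scalar run that ends at zero

**Lemma C.1.** *There are a $c$-strongly convex, $C$-smooth function $\phi$ with $\phi(0)=\phi'(0)=0$, and points $a_1,\dots,a_k\in[-1,1]$ with $k\ge2$, having the following properties. Put $\zeta_j=\phi'(a_j)$ and $\Lambda_j^2=\sum_{i\le j}\zeta_i^2$.*

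*(a) $a_{j+1}=\operatorname{clip}(a_j-\eta\zeta_j/\Lambda_j)$ for $j<k$, and $a_k=\eta\zeta_k/\Lambda_k$.*

*(b) $a_1=\min(\eta,1)/2$, $|a_k|\le2\eta/3$, and $|a_j|\ge c$ for all $j$.*

*(c) Distinct points differ by at least $cd^{-2}$, and $a_k$ occurs only once.*

*Proof.* We construct pairs $(a_j,\zeta_j)$ whose piecewise linear interpolant through the origin has slopes between two positive constants. Extended linearly, this interpolant is $\phi'$. Fix a large constant $A\ge6$, and then a large constant $\eta_0$.

**The case $\eta\le\eta_0$.** Take $k=2$, $\zeta_1=1$, and $a_2=\max(a_1-\eta,-1)$. Then $-2\eta/3\le a_2<0$, so there is $\zeta_2<0$ with $\eta\zeta_2/\sqrt{1+\zeta_2^2}=a_2$. The moduli of all four numbers lie between positive constants, as required.

**The case $\eta>\eta_0$.** Choose $\zeta_1\in\{1/8,1/4\}$ so that $\eta^2/4-\zeta_1^2$ is at least $1/50$ from every integer. The first step reaches $-1$. While $|a_j|=1$, take $\zeta_j=a_j$.

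The points alternate between $\pm1$ until the first index $j_0$ with $\Lambda_{j_0}>\eta/2$. There $\Lambda_{j_0}^2-\eta^2/4\in[1/50,1]$, so

$$|a_{j_0+1}|=1-\theta_1,\qquad\theta_1=2-\eta/\Lambda_{j_0}=\Theta(\eta^{-2}).$$

Put $\theta_i=A^{i-1}\theta_1$, and let $J$ be the first index with $\theta_J\ge1/(100A)$. Prescribe alternating signs and $|a_{j_0+i}|=1-\theta_i$ for $i\le J$, followed by a step to zero.

A step of length $l<\eta$ is produced by taking $\Lambda_j^2=\Lambda_{j-1}^2/(1-l^2/\eta^2)$ and $|\zeta_j|=\Lambda_jl/\eta$. Therefore

$$\frac{\Lambda_{j_0+i}}\eta=\frac{1+O(i\eta^{-2})}{2-\theta_1}=\frac12+O(\theta_i),$$

with constants independent of $A$. For $i<J$, the step length is $2-(A+1)\theta_i$, so

$$1-|\zeta_{j_0+i}|=(A/2+O(1))\theta_i\in[A\theta_i/3,\ A\theta_i].$$

Since $J=O(\log\eta)$ and $\theta_J<1/100$, the last gradient has modulus in $[0.49,0.51]$.

Order the distinct pairs $(|a_j|,|\zeta_j|)$, together with $(0,0)$, by their first coordinate. These estimates show that consecutive slopes lie between positive constants. Extending the interpolant to an odd function proves the lemma. ∎

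### C.2 Chaining the scalar runs

Take orthonormal vectors $z_1,z_2,\dots$. At step $j$ of *phase* $p$, set $\hat x_t=a_jz_p$ and $b_t=\zeta_jz_p$. Then $u_t=(\zeta_j/\Lambda_j)z_p$ and $s_0\ge c$. The first $d$ steps use at most $d/2+2$ dimensions.

At the last step of a phase, $\kappa_t\ge\sqrt5/3$. As $a_1/\eta\le1/2$, a control of norm at most $1$ gives $w_t=-(a_1/\eta)z_{p+1}$. Set all other controls to zero. Take the gradients from Lemma 4.3, and start at $x_1=\hat x_1$.

**Stability of the projection.** We show that $\Delta_t=\|x_t-\hat x_t\|$ is negligible. Assume inductively that $\Delta_t\le1/d$, and write $\iota$ for negligible quantities.

The unprojected point $x'=x_t-\eta P_t^{-1}g_t$ is within $\Delta_t+\iota$ of $\hat x'=\hat x_t-\eta(u_t+w_t)$. At the last step of a phase, $\hat x'=\hat x_{t+1}$ has norm at most $1/2$, so no projection occurs.

At any other step, $\hat x'$ is a multiple of $z=z_p$, and clipping its coefficient gives $\hat x_{t+1}$. Write $x'=\alpha z+x^\perp$ with $x^\perp\perp z$. Let $\beta$ be the norm of the component of $x_{t+1}$ orthogonal to $z$. We claim that

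$$\beta\le\|x^\perp\|+\iota,\qquad|\langle x_{t+1},z\rangle-\operatorname{clip}(\alpha)|\le\beta^2+\iota.\tag{11}$$

This is immediate if $\|x'\|\le1$. Otherwise $\|x_{t+1}\|=1$ and $x_{t+1}=Ux'$, where $U=(P_t+\lambda I)^{-1}P_t$ for some $\lambda>0$.

The quantity $\|P_t-\Sigma_t^{1/2}\|\le\|M_t-\Sigma_t\|^{1/2}$ is negligible, and $\Sigma_t^{1/2}z=\Lambda_jz$. Hence

$$\Big\|Uz-\frac{\Lambda_j}{\Lambda_j+\lambda}z\Big\|=\frac{\|\lambda(P_t+\lambda I)^{-1}(P_t-\Lambda_jI)z\|}{\Lambda_j+\lambda}\le\iota.$$

Since $U$ is a symmetric contraction, this proves the first part of (11). It also shows that $\langle x_{t+1},z\rangle$ is within $\iota$ of $\alpha\Lambda_j/(\Lambda_j+\lambda)$. This coordinate has modulus $\sqrt{1-\beta^2}$. So it has the sign of $\alpha$, and $|\alpha|\ge1-\beta^2-\iota$, which proves the second part.

Clipping is nonexpansive, so (11) gives

$$\Delta_{t+1}\le\Delta_t+2\Delta_t^2+\iota\le(1+2/d)\Delta_t+\iota.$$

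Thus $\Delta_t$ is negligible for every $t\le d$, which closes the induction.

**Verification of the certificate.** On the span of the $z_p$, the function $F(x)=\sum_p\phi(\langle z_p,x\rangle)$ is $c$-strongly convex and $C$-smooth, and $\nabla F(\hat x_t)=b_t$. Let $\hat\ell_t$ be its tangent at $\hat x_t$. Then

$$\hat\ell_t(\hat x_t)-\hat\ell_s(\hat x_t)\ge\tfrac c2\|\hat x_t-\hat x_s\|^2,\qquad\|b_t-b_s\|\le C\|\hat x_t-\hat x_s\|.$$

For a large constant $L$, these data satisfy (2) with slack $\Omega(d^{-4})$ whenever $\hat x_s\ne\hat x_t$. If $s<t$ and $\hat x_s=\hat x_t$, both times precede the last step of the same phase. Lemma 4.3 then gives $g_s=g_t$.

Consequently, $\ell_t=\hat\ell_t+\langle g_t-b_t,\cdot\rangle$ satisfies (2) on the actual run. Finally, $\hat\ell_t(\hat x_t)=F(\hat x_t)\ge c$, $\hat\ell_s(0)\le0$, and $\|g_t\|\le C$. After enlarging $L$, condition (3) holds with a constant $V>0$. This proves Proposition 4.6. ∎
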